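\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hp}{\hat\psi}
\newcommand{\tp}{\tilde\psi}
\newcommand{\hth}{\hat\theta_i}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\sc #1}\end{center}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\begin{center}
{\bf An Elementary Derivation of the Mean Squared Prediction Error of EBLUP\\ Under a Semi-Parametric Fay-Herriot Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

In this paper we give a short, self-contained proof of the Chen-Lahiri-Rao approximation to the mean squared prediction error (MSPE) of the empirical best linear unbiased predictor (EBLUP) of a small area mean. We also prove that their MSPE estimators are second-order unbiased. Both the Prasad-Rao and the Fay-Herriot estimators of the variance component are covered. Deleting the target area from the variance estimator reduces the cross-product term of the MSPE to a single fourth moment of that area. No Taylor expansion and no formula for sixth moments is used. As a by-product, uniform integrability of fourth powers replaces the assumption of moments of order $8+\delta$. Two examples show that independence and a tail condition on the sampling errors, both implicit in the original work, cannot be omitted.

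\medskip
\noindent\emph{Some key words:} Delete-one Estimator; Kurtosis; Small Area Estimation; Uniform Integrability.

\sect{1. Introduction}

The area level model of Fay and Herriot (1979) improves the direct survey estimators of $m$ small area means by shrinking them towards a regression fit. The amount of shrinkage depends on a variance component $\psi$, and estimating $\psi$ changes the MSPE by a term of order $m^{-1}$. Under normality, Prasad and Rao (1990) evaluated this term for a simple moment estimator of $\psi$ and constructed an MSPE estimator with bias $o(m^{-1})$. Datta, Rao and Smith (2005) did the same for the Fay-Herriot moment estimator. Lahiri and Rao (1995) allowed non-normal random effects in the Prasad-Rao case.

Chen, Lahiri and Rao (2025), hereafter CLR, dropped normality of both the random effects and the sampling errors, and found the kurtosis corrections for both estimators; see Rao and Rao (2026) for a review. In related work without normality, Hall and Maiti (2006) studied the MSPE under a nested error model, and Kubokawa et al.\ (2021) derived biases and variances for a class of variance component estimators.

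For the Fay-Herriot estimator, CLR expand the estimating equation and the predictor in Taylor series. They then evaluate expectations of products of linear and quadratic forms, of degree up to six in the errors, by Lemma C.4 of Lahiri and Rao (1995). For the Prasad-Rao estimator they refer to the argument of that paper. Their proof is presented as a sketch: the algebra is omitted, and the remainders are bounded only in probability.

Our proof avoids these calculations. An exact identity gives the change in the predictor when $\psi$ changes. A monotonicity argument shows that one area moves the estimator of $\psi$ by an amount of order $m^{-1}$. An orthogonality relation shows that only this movement contributes to the cross-product term.

The individual tools are classical. The representation by error contrasts comes from restricted maximum likelihood (Patterson and Thompson, 1971), and the deletion formula from regression diagnostics (Cook and Weisberg, 1982). Delete-one estimators are central to the jackknife methods of Jiang, Lahiri and Wan (2002) and Chen and Lahiri (2008). Removing one variable to gain independence is familiar from Stein's method and, together with the resolvent identity, from random matrix theory (Bai and Silverstein, 2010). Ito and Kubokawa (2018) apply that identity to the covariance matrices of individual areas under normality. We apply it to the residual matrix, so that the estimated regression coefficients need no separate expansion.

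Section 2 sets out the model and the conditions. The MSPE approximation is stated in Section 3 and its estimation is treated in Section 4. Section 5 examines the conditions. Complete proofs are in the Appendix.

\sect{2. The Semi-Parametric Model and the EBLUP}

We observe
\begin{equation}
Y_j=\theta_j+e_j,\qquad \theta_j=x_j'\beta+v_j,\qquad j=1,\ldots,m,
\end{equation}
where all the $v_j$ and $e_j$ are independent with mean zero. The random effect $v_j$ has variance $\psi>0$ and kurtosis $\kappa_v=Ev_j^4/\psi^2-3$. The sampling error $e_j$ has known variance $D_j$ and known kurtosis $\kappa_{ej}=Ee_j^4/D_j^2-3$. The $m\times p$ matrix $X$ with rows $x_j'$ has rank $p$, and $H=(h_{jl})=X(X'X)^{-1}X'$. As $m\to\infty$, we keep $p$, $\psi$ and $\kappa_v$ fixed and assume:
\begin{description}
\item[(r.1)] $0<D_L\le D_j\le D_U<\infty$ for all $j$;
\item[(r.2)] $\max_j h_{jj}=O(m^{-1})$;
\item[(r.3$^*$)] the family of all $v_j^4$ and $e_j^4$ is uniformly integrable.
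\end{description}
The first two conditions are those of CLR. Their third, $\sup_jE|v_j|^{8+\delta}<\infty$, implies (r.3$^*$) for the random effects. They call the errors uncorrelated, and they announce a moment condition on the $e_j$ without listing one. Section 5 shows why we make independence and the condition on the $e_j$ explicit. Bounded moments of order $4+\delta$ suffice for (r.3$^*$). If the $v_j$ have a common law, and so do the $e_j/D_j^{1/2}$, finite kurtoses suffice.

Put $n=m-p$. For $t\ge0$ let $\Sigma(t)={\rm diag}(t+D_j)$ and
\[
Q(t)=\Sigma^{-1}(t)-\Sigma^{-1}(t)X\{X'\Sigma^{-1}(t)X\}^{-1}X'\Sigma^{-1}(t),
\qquad
\hth(t)=Y_i-D_i\{Q(t)Y\}_i .
\]
The best linear unbiased predictor (BLUP) of $\theta_i$ is $\hth(\psi)$. The EBLUP is $\hth(\hp)$, where $\hp$ is one of
\[
\hp_{PR}=\frac1n\Big\{Y'(I-H)Y-\sum_j(1-h_{jj})D_j\Big\}_+,\qquad
\hp_{FH}=\min\{t\ge0:Y'Q(t)Y\le n\},
\]
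and $x_+=\max(x,0)$. Thus $\hp_{FH}$ solves $Y'Q(t)Y=n$, and is zero if there is no positive solution. We write $\hp_{(-j)}$ for the same estimator computed without area $j$.

Let
\[
\sigma_j=\psi+D_j,\qquad T_k=\sum_j\sigma_j^{-k},\qquad
\omega_j={\rm var}\{(v_j+e_j)^2\}=2\sigma_j^2+\psi^2\kappa_v+D_j^2\kappa_{ej}.
\]
Define the weights $a_j=1/m$ for $\hp_{PR}$ and $a_j=1/(\sigma_jT_1)$ for $\hp_{FH}$. We show in the Appendix that
\begin{align}
E(\hp-\psi)^2&=V+o(m^{-1}),& V&=\sum_ja_j^2\omega_j,\label{var}\\
E(\hp-\psi)&=b+o(m^{-1}),& b_{PR}&=0,\quad b_{FH}=\frac{T_2}{T_1}V-\frac1{T_1^2}\sum_j\frac{\omega_j}{\sigma_j^3}.\label{bias}
\end{align}
Substituting for $\omega_j$ gives the expressions $var_N+\eta$ and $b_N+\alpha$ of CLR. In particular, ${\rm var}(\hp)=V+o(m^{-1})$.

\sect{3. Approximation to MSPE}

Write $u=Y-X\beta$, so that $u_j=v_j+e_j$. The error of the BLUP is
\begin{equation}\label{wL}
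\hth(\psi)-\theta_i=w+L,\qquad
w=\frac{\psi e_i-D_iv_i}{\sigma_i},\qquad
L=D_i[\{\Sigma^{-1}(\psi)-Q(\psi)\}u]_i .
\end{equation}
Since $w$ is uncorrelated with every $u_j$, the MSPE of the BLUP is $g_{1i}+g_{2i}$, where
\[
g_{1i}=Ew^2=\frac{\psi D_i}{\sigma_i},\qquad
g_{2i}=EL^2=\frac{D_i^2}{\sigma_i^2}\,x_i'\{X'\Sigma^{-1}(\psi)X\}^{-1}x_i .
\]
The main result of CLR accounts for the estimation of $\psi$. Their factor $c(\hp;\psi)$ is our $ma_i$.

\medskip
\noindent{\bf Result 1:} Assume model (1), (r.1), (r.2) and (r.3$^*$). For $\hp=\hp_{PR}$ or $\hp_{FH}$, and uniformly in $i$,
\begin{align*}
(i)\quad&E[\hth(\hp)-\hth(\psi)]^2=g_{3i}+o(m^{-1}),\\
(ii)\quad&E[\hth(\hp)-\hth(\psi)][\hth(\psi)-\theta_i]=g_{4i}+o(m^{-1}),
\end{align*}
where
\[
g_{3i}=\frac{D_i^2}{\sigma_i^3}\,V,\qquad
g_{4i}=a_i\,\frac{\psi D_i^2}{\sigma_i^3}\,(D_i\kappa_{ei}-\psi\kappa_v).
\]
Consequently
\begin{equation}\label{mspe}
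MSPE_i=E[\hth(\hp)-\theta_i]^2=g_{1i}+g_{2i}+g_{3i}+2g_{4i}+o(m^{-1}).
\end{equation}

The idea behind our proof of (ii) is the following. Given the other areas, $\hth(\hp_{(-i)})-\hth(\psi)$ is an affine function of $u_i$, so it is exactly orthogonal to $w$. Restoring area $i$ moves the estimator by about $a_i(u_i^2-\sigma_i)$, and the slope of $\hth(t)$ is about $D_iu_i/\sigma_i^2$. This leads to $g_{4i}=a_iD_i\sigma_i^{-2}E(wu_i^3)$.

\sect{4. Nearly Unbiased Estimation of MSPE}

Let $g_{5i}=D_i^2b/\sigma_i^2$, and let $\hat g_{ki}$ denote $g_{ki}$ evaluated at $(\hp,\hat\kappa_v)$. CLR propose
\begin{equation}\label{est}
mspe_i=\hat g_{1i}+\hat g_{2i}+2\hat g_{3i}+2\hat g_{4i}-\hat g_{5i}.
\end{equation}
For $\hp_{PR}$, the kurtosis $\kappa_v$ cancels from $g_{3i}+g_{4i}$, and (\ref{est}) becomes
\[
\hat g_{1i}+\hat g_{2i}+\frac{2D_i^2}{m(\hp+D_i)^3}
\Big[\hp D_i\kappa_{ei}+\frac1m\sum_j\{2(\hp+D_j)^2+D_j^2\kappa_{ej}\}\Big].
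\]
For $\hp_{FH}$, CLR take $\hat\kappa_v=0$ if $\hp=0$. Otherwise they match $V$ to a weighted jackknife variance estimator by solving
\begin{equation}\label{jack}
V(\hp,\hat\kappa_v)=v_{WJ}=\sum_j(1-h_{jj})(\hp_{(-j)}-\hp)^2 .
\end{equation}

\noindent{\bf Result 2:} Under the conditions of Result 1, $E(mspe_i)=MSPE_i+o(m^{-1})$ uniformly in $i$. This holds for $\hp_{PR}$. It holds for $\hp_{FH}$ when $\hat\kappa_v$ is the estimator defined by (\ref{jack}), or any consistent and uniformly integrable estimator of $\kappa_v$.

\sect{5. Discussion}

Result 1 is false if the hypotheses of CLR are read literally. In the two examples below, $x_j=1$, $\psi=D_j=1$, $i=1$, and the $v_j$ are independent standard normal variables, independent of the $e_j$. The two estimators of $\psi$ then coincide.

First, uncorrelated errors are not enough. Take $e_j=R\varepsilon_j$, where the $\varepsilon_j$ are independent standard normal and, independently of them, $R^2$ equals $1/2$ or $3/2$ with equal probability. Then $\hp\to R^2$ and $\hth(\hp)-\hth(\psi)\to\{1/2-1/(1+R^2)\}u_i$ almost surely. By Fatou's lemma the left side of (i) stays away from zero, whereas $g_{3i}=O(m^{-1})$.

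Second, independent sampling errors with bounded kurtoses are not enough. Let $M=m^3$, and let $e_j$ be symmetric with $|e_j|=M,0,1$ with probabilities $M^{-4}$, $M^{-2}-M^{-4}$, $1-M^{-2}$. Then $Ee_j^2=1$ and $Ee_j^4=2-M^{-2}$. These errors can be coupled with independent random signs so that all $m$ pairs agree outside an event of probability at most $m^{-5}$. By (\ref{lip}) below, $\hth(\hp)-\hth(\psi)$ has bounded fourth moments in both models. The left sides of (i) therefore differ by $O(m^{-5/2})$. The two values of $g_{3i}$ differ by $\{1+o(1)\}/(8m)$. As (i) holds for the signs, it fails for these errors.

To obtain a single sequence of errors, use $M=m_k^3$ on the block $m_{k-1}<j\le m_k$. At $m=m_k$, make the same comparison with only that block replaced by signs. Then (i) fails along $m_k$, provided each $m_k$ is chosen large enough given $m_{k-1}$.

\setcounter{equation}{0}
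\renewcommand{\theequation}{A.\arabic{equation}}
\sect{Appendix}

The index $i$ may depend arbitrarily on $m$, so all conclusions are uniform in $i$. We take $m$ large. Constants $C$ do not depend on $m$, $i$ or $t$. The symbols $O_2$ and $o_2$ refer to the $L^2$ norm. Put
\[
Q=Q(\psi),\quad \delta=\hp-\psi,\quad \tp=\hp_{(-i)},\quad
\xi_j=u_j^2-\sigma_j,\quad Z=\Big(1+u_i^2+\frac1m\sum_ju_j^2\Big)^{1/2}.
\]

We abbreviate ``uniformly integrable'' to UI. We pass to expectations by Vitali's theorem: a UI sequence that is $o_p(1)$ tends to zero in $L^1$. The UI property is preserved by sums of a fixed number of terms, by averages, and by products of two independent factors. Thus $Z^4$, $w^4$ and the $\xi_j^2$ are UI. Also, for non-random $c_j=O(m^{-1})$,
\begin{equation}\label{ui}
m\Big(\sum_jc_j\xi_j\Big)^2\ \text{ is UI.}
\end{equation}
Indeed, given $\epsilon>0$, truncation splits each $\xi_j$ into a uniformly bounded centred part and a centred part of variance at most $\epsilon$. In $m^{1/2}\sum c_j\xi_j$, the first parts give a sum bounded in $L^4$, and the second parts a sum of variance at most $C\epsilon$.

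\step{Properties of $Q(t)$}

Let the columns of $K$ be an orthonormal basis of the null space of $X'$, chosen so that $K'\Sigma(0)K={\rm diag}(\lambda_k)$. Then $D_L\le\lambda_k\le D_U$, and $Q(t)=K\{K'\Sigma(t)K\}^{-1}K'$. To check this, multiply by $\Sigma^{1/2}(t)$ on the left and right: each side becomes the orthogonal projection onto the column space of $\Sigma^{1/2}(t)K$. Hence
\begin{equation}\label{res}
Q(t)=K\,{\rm diag}\{(t+\lambda_k)^{-1}\}K',\qquad Q(s)-Q(t)=(t-s)Q(s)Q(t).
\end{equation}

\noindent{\bf Lemma 1:} Fix $k\ge1$ and let $P=Q(t_1)\cdots Q(t_k)$, where the $t_l\ge0$ may be random.
\begin{description}
\item[(a)] $|(Pu)_i|\le CZ/\prod_l(1+t_l)$, and $(t+D_i)Q_{ii}(t)=1+O(m^{-1})$ uniformly in $t$.
\item[(b)] $u'Q^ku=T_{k-1}+\sum_j\xi_j/\sigma_j^k+O_2(1)$.
\item[(c)] If each $t_l=\psi+o_p(1)$, then $(Pu)_i=u_i/\sigma_i^k+o_p(1)$ and $u'Pu=T_{k-1}+o_p(m)$.
\end{description}

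\noindent{\it Proof.} Call a matrix $N$ \emph{small} if its entries are uniformly $O(m^{-1})$. For such a matrix $|(Nu)_i|\le CZ$. If $N$ is also non-random, then
\begin{equation}\label{small}
(Nu)_i=O_2(m^{-1/2}),\qquad u'Nu=O_2(1).
\end{equation}
For the second bound, apply the triangle inequality to the diagonal terms and note that the $u_ju_l$, $j<l$, are orthogonal in $L^2$.

By (r.2) and the Cauchy-Schwarz inequality, $H$ is small. Since $X'\Sigma^{-1}(t)X\ge X'X/(t+D_U)$, so is $X\{X'\Sigma^{-1}(t)X\}^{-1}X'/(1+t)$. Therefore $(1+t)Q(t)$ is the bounded diagonal matrix $(1+t)\Sigma^{-1}(t)$ plus a small matrix, uniformly in $t$. This form is preserved under products. We obtain (a), (b), and the case $t_1=\cdots=t_k=\psi$ of (c). By (\ref{res}) and (a), replacing one $t_l$ by $\psi$ changes $(Pu)_i$ by at most $CZ|t_l-\psi|$ and $u'Pu$ by at most $CmZ^2|t_l-\psi|$. This gives (c) in general. \hfill$\Box$

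\step{Derivation of the variance of $\hp$ and of the effect of one area}

\noindent{\bf Lemma 2:} For both estimators of $\psi$:
\begin{description}
\item[(a)] $|\hp-\tp|\le CZ^2/m$, and both $m\delta^2$ and $m(\tp-\psi)^2$ are UI.
\item[(b)] $\delta=\sum_ja_j\xi_j+o_2(m^{-1/2})$ and $\hp-\tp=a_i\xi_i+o_2(m^{-1})$.
\end{description}

\noindent{\it Proof.} The last claim in (a) follows from the first two. Given (a) and (\ref{ui}), it suffices to prove (b) with $o_p$ in place of $o_2$. A tilde marks quantities computed without area $i$; the reduced design has rank $p$ because $h_{ii}<1$.

For $A=Q(t)$ or $A=I-H$, the form $Y'AY=u'Au$ is a weighted sum of squares minimized over $\beta$. Minimizing over $Y_i$ as well removes the $i$th term. So deleting area $i$ lowers this residual sum of squares by $(Au)_i^2/A_{ii}$.

\emph{Fay-Herriot estimator.} Put
\[
q(t)=u'Q(t)u,\qquad d(t)=q(t)-\tilde q(t)=\frac{\{Q(t)u\}_i^2}{Q_{ii}(t)},\qquad
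f(t)=\frac{(t+D_U)q(t)}{n}-D_U .
\]
By (\ref{res}) and Lemma 1(a), both $q(t)/n$ and $d(t)$ are at most $CZ^2/(1+t)$. The function $f$ is non-increasing, because each $(t+D_U)/(t+\lambda_k)$ is. By definition, $\hp$ is a fixed point of $f_+$.

A fixed point of a non-increasing function $\varphi$ lies between $s$ and $\varphi(s)$, for every $s$. Apply this to $f_+$ at $s=\psi$, and to $\tilde f_+$ at $s=\hp=f(\hp)_+$. We get
\begin{align*}
|\delta|&\le|f(\psi)-\psi|=\frac{\psi+D_U}{n}\,|q(\psi)-n|,\\
|\hp-\tp|&\le|f(\hp)-\tilde f(\hp)|=\frac{\hp+D_U}{n-1}\,\Big|d(\hp)-\frac{q(\hp)}n\Big|\le\frac{CZ^2}m .
\end{align*}
By Lemma 1(b), $q(\psi)-n=\sum_j\xi_j/\sigma_j+O_2(1)$. Part (a) now follows from (\ref{ui}).

In particular, $\hp$ and $\tp$ are consistent, so both are positive with probability tending to one. On that event $q(\hp)=n$ and $\tilde q(\tp)=n-1$. For $s=\psi$ or $s=\tp$, (\ref{res}) and Lemma 1(c) then give
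\[
\hp-s=\frac{q(s)-n}{u'Q(s)Q(\hp)u}=\frac{q(s)-n}{T_1}\,\{1+o_p(1)\}.
\]
The choice $s=\psi$ gives the first part of (b). The choice $s=\tp$ gives the second, since $q(\tp)-n=d(\tp)-1=\xi_i/\sigma_i+o_p(1)$ by Lemma 1.

\emph{Prasad-Rao estimator.} Now put $q=u'(I-H)u$. Then $\hp=f_+$, where
\[
f=\psi+\frac{q-Eq}n=\psi+\frac1m\sum_j\xi_j+O_2(m^{-1})
\]
by (\ref{small}). The decrement $d=\{u_i-(Hu)_i\}^2/(1-h_{ii})$ is at most $CZ^2$ and equals $u_i^2+o_p(1)$, so $Ed=\sigma_i+o(1)$. Hence
\[
(n-1)(f-\tilde f)=d-Ed-(f-\psi)
\]
is bounded in absolute value by $CZ^2$ and equals $\xi_i+o_p(1)$. Taking positive parts does not increase distances, and with probability tending to one it changes neither $f$ nor $\tilde f$. With (\ref{ui}), this proves (a) and (b). \hfill$\Box$

\medskip
Formula (\ref{var}) is immediate from Lemma 2(b).

\step{Derivation of the bias of $\hp$}

This step is needed only for Result 2. As $m\delta^2$ is UI,
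\[
m\Pr(\hp=0)=\psi^{-2}E[m\delta^2;\,\hp=0]\to0 .
\]
For $\hp_{PR}$ we have $Ef=\psi$ and $0\le\hp-f\le D_U1\{\hp=0\}$, which gives (\ref{bias}).

For $\hp_{FH}$, two applications of (\ref{res}) give $Q(\hp)=Q-\delta Q^2+\delta^2Q^2Q(\hp)$. Thus, exactly,
\[
T_1\delta=\{q(\psi)-q(\hp)\}-\delta\,(u'Q^2u-T_1)+\delta^2\,u'Q^2Q(\hp)u .
\]
The first term has mean $o(1)$, since $Eq(\psi)={\rm tr}\{Q\Sigma(\psi)\}=n$ and $0\le n-q(\hp)\le n1\{\hp=0\}$. By Lemmas 1(b) and 2(b),
\[
E\{\delta\,(u'Q^2u-T_1)\}=\sum_ja_j\omega_j/\sigma_j^2+o(1).
\]
Finally, $u'Q^2Q(\hp)u$ equals $T_2+o_p(m)$ and lies between $0$ and $q(\hp)/\psi^2\le m/\psi^2$. As $m\delta^2$ is UI, the last term has mean $T_2V+o(1)$. Dividing by $T_1$ gives (\ref{bias}).

\step{Proof of Result 1}

By (\ref{res}),
\begin{equation}\label{chord}
\hth(t)-\hth(s)=D_i[\{Q(s)-Q(t)\}u]_i=(t-s)\,D_i\{Q(s)Q(t)u\}_i .
\end{equation}
Lemma 1(a) therefore gives
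\begin{equation}\label{lip}
|\hth(t)-\hth(s)|\le CZ\min(1,|t-s|),\qquad s,t\ge0 .
\end{equation}

(i) Put $\Delta=\hth(\hp)-\hth(\psi)$, $S=\sum_{j\ne i}a_j\xi_j$ and $\Delta_0=D_i\sigma_i^{-2}u_iS$. By (\ref{chord}) and Lemmas 1(c) and 2(b), $\Delta=\Delta_0+o_p(m^{-1/2})$.

With $\bar\xi=m^{-1}\sum_j\xi_j$, we have
\[
Z^2\le C+\bar\xi^{\,2}+u_i^2,\qquad \min(1,\delta^2)\le2(\tp-\psi)^2+2|\hp-\tp| .
\]
So (\ref{lip}) and Lemma 2(a) give
\[
m\Delta^2\le C\{m\delta^2+m\bar\xi^{\,2}+u_i^2\,m(\tp-\psi)^2+Z^4\}.
\]
Since $u_i$ is independent of $\tp$ and of $S$, each term on the right is UI, and so is $m\Delta_0^2$. Therefore
\begin{equation}\label{lin}
\Delta=\Delta_0+o_2(m^{-1/2}).
\end{equation}
As $E\Delta_0^2=D_i^2\sigma_i^{-3}(V-a_i^2\omega_i)=g_{3i}+O(m^{-2})$, part (i) follows.

(ii) By (\ref{wL}) we need $E(L\Delta)+E(w\Delta)$. For every $j$ we have $E(u_ju_iS)=0$: use $Eu_i=0$ if $j\ne i$, and $ES=0$ if $j=i$. Hence $E(L\Delta_0)=0$. Since $L=O_2(m^{-1/2})$ by (\ref{small}), formula (\ref{lin}) gives $E(L\Delta)=o(m^{-1})$.

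By (\ref{chord}), $\hth(\tp)-\hth(\psi)$ is an affine function of $u_i$ whose coefficients are integrable and independent of $(v_i,e_i)$. Since $Ew=E(wu_i)=0$,
\[
mE(w\Delta)=E\big[mw\{\hth(\hp)-\hth(\tp)\}\big].
\]
By (\ref{lip}) and Lemma 2(a), the variable in square brackets is bounded in absolute value by $C|w|Z^3\le C(w^4+Z^4)$, so it is UI. By (\ref{chord}) and Lemmas 1(c) and 2(b), it equals $ma_iD_i\sigma_i^{-2}wu_i\xi_i+o_p(1)$, and this leading term obeys the same bound. Thus
\[
E(w\Delta)=a_iD_i\sigma_i^{-2}E(wu_i^3)+o(m^{-1}).
\]
Finally, $E(e_iu_i^3)=D_i^2\kappa_{ei}+3D_i\sigma_i$ and $E(v_iu_i^3)=\psi^2\kappa_v+3\psi\sigma_i$. Hence
\[
E(wu_i^3)=\psi D_i(D_i\kappa_{ei}-\psi\kappa_v)/\sigma_i,
\]
which proves (ii). \hfill$\Box$

\step{Proof of Result 2}

We have the identity
\[
\hat g_{1i}-g_{1i}=\frac{D_i^2}{\sigma_i^2}\Big(\delta-\frac{\delta^2}{\hp+D_i}\Big).
\]
Since $m\delta^2$ is UI, (\ref{var}) and (\ref{bias}) give $E\hat g_{1i}=g_{1i}+g_{5i}-g_{3i}+o(m^{-1})$.

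The other terms of (\ref{est}) involve $\kappa_v$ only through $\tau=\psi^2\kappa_v$, and are affine in $\tau$. Write
\[
m(g_{2i}+2g_{3i}+2g_{4i}-g_{5i})=G_0(\psi)+\tau G_1(\psi),\qquad \hat\tau=\hp^2\hat\kappa_v .
\]
In view of (\ref{mspe}), it remains to show that
\begin{equation}\label{plug}
E\{G_0(\hp)+\hat\tau G_1(\hp)\}=G_0(\psi)+\tau G_1(\psi)+o(1).
\end{equation}
When $\psi$ is replaced by $t\ge0$, each $\sigma_j$ is of exact order $1+t$, each $T_k$ is of exact order $m(1+t)^{-k}$, and $ma_j$ is bounded. So $G_0(t)$ and $(1+t)^2G_1(t)$ are uniformly bounded, and $G_0,G_1$ have uniformly bounded derivatives near $\psi$. For the term $g_{2i}=D_i^2\{\Sigma^{-1}(t)-Q(t)\}_{ii}$, whose derivative is $D_i^2\{Q^2(t)-\Sigma^{-2}(t)\}_{ii}$, these bounds come from the proof of Lemma 1.

For $\hp_{PR}$ we have $G_1=0$, and (\ref{plug}) follows from consistency. For $\hp_{FH}$, it follows once $\hat\tau=\tau+o_p(1)$ and $\hat\tau/(1+\hp)^2$ is UI. Both properties are clear if $\hat\kappa_v$ is consistent and UI.

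Now let $\hat\kappa_v$ be given by (\ref{jack}). Lemma 2(b) is uniform in the deleted area, and $\max_jh_{jj}\to0$. Hence, with remainders tending to zero in $L^1$,
\[
mv_{WJ}=\frac1m\sum_j(ma_j\xi_j)^2+o(1)=mV+o(1).
\]
The second step is the $L^1$ law of large numbers for independent UI variables. Write $mV=V_0(\psi)+\tau V_1(\psi)$. Here $|V_0(t)|\le C(1+t)^2$, and $V_1=m\sum_ja_j^2\ge1$ because $\sum_ja_j=1$. Both functions have uniformly bounded derivatives near $\psi$. If $\hp>0$, then
\[
\hat\tau=\{mv_{WJ}-V_0(\hp)\}/V_1(\hp),
\]
and otherwise $\hat\tau=0$. Therefore $\hat\tau=\tau+o_p(1)$ and $|\hat\tau|/(1+\hp)^2\le mv_{WJ}+C$, which is UI. \hfill$\Box$

\sect{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z. and J.~W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices} (2nd ed.). New York: Springer.
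\item Chen, S. and P. Lahiri (2008). On mean squared prediction error estimation in small area estimation problems. \emph{Communications in Statistics -- Theory and Methods 37}, 1792--1798.
\item Chen, S., P. Lahiri, and J.~N.~K. Rao (2025). Mean squared prediction error estimators of the empirical best linear unbiased predictor of a small area mean under a semi-parametric Fay-Herriot model. \emph{Survey Methodology 51}(1). Our comparisons refer to the preprint, arXiv:2409.16409.
\item Cook, R.~D. and S. Weisberg (1982). \emph{Residuals and Influence in Regression}. New York: Chapman and Hall.
\item Datta, G.~S., J.~N.~K. Rao, and D.~D. Smith (2005). On measuring the variability of small area estimators under a basic area level model. \emph{Biometrika 92}, 183--196.
\item Fay, R.~E. and R.~A. Herriot (1979). Estimates of income for small places: an application of James-Stein procedures to census data. \emph{Journal of the American Statistical Association 74}, 269--277.
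\item Hall, P. and T. Maiti (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. \emph{The Annals of Statistics 34}, 1733--1750.
\item Ito, T. and T. Kubokawa (2018). On measuring the variability of small area estimators in a multivariate Fay-Herriot model. arXiv:1804.09941.
\item Jiang, J., P. Lahiri, and S.-M. Wan (2002). A unified jackknife theory for empirical best prediction with M-estimation. \emph{The Annals of Statistics 30}, 1782--1810.
\item Kubokawa, T., S. Sugasawa, H. Tamae, and S. Chaudhuri (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\item Lahiri, P. and J.~N.~K. Rao (1995). Robust estimation of mean squared error of small area estimators. \emph{Journal of the American Statistical Association 90}, 758--766.
\item Patterson, H.~D. and R. Thompson (1971). Recovery of inter-block information when block sizes are unequal. \emph{Biometrika 58}, 545--554.
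\item Prasad, N.~G.~N. and J.~N.~K. Rao (1990). The estimation of the mean squared error of small-area estimators. \emph{Journal of the American Statistical Association 85}, 163--171.
\item Rao, J.~N.~K. and J.~S. Rao (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\end{list}

\end{document}
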